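# On the Local Convergence Threshold of Adaptive HMM State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *a posteriori* extended least squares (ELS) scheme of Ford and Moore learns the $N$ state levels of a hidden Markov model (HMM) from the filter alone, with an update of order $N$. This paper gives it a counterpart of the positive real condition of linear ELS theory. The noise is Gaussian with known variance and the levels are distinct. The transition law is known, but it need not mix and may depend on past outputs.

A loop gain $\gamma$ is formed from three information matrices, averaged over the long-run distribution of the optimal predictor. If $\gamma<1$, one neighborhood of the true parameter serves all sources with nearly that distribution. Started there, the scheme converges at a polynomial rate, with probability tending to one as the initial step size tends to zero. If $\gamma>1$, no such neighborhood exists: sources with feedback and extra hidden states cause false lock arbitrarily near the true parameter.

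In particular, local convergence holds for every irreducible chain when more than half of the complete-data information survives ignorance of the state probabilities. For widely separated levels that are visited with positive frequency, a scheme clipped to a box around them converges almost surely and closely follows least squares with observed states.

**Index Terms**—Extended least squares, hidden Markov model, passivity, recursive estimation.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $X_k,\ a_k,\ y_k$ | Hidden state, its label, observation |
| $\theta^*,\ \theta_k,\ \delta_k$ | True parameter, estimate, error $\theta^*-\theta_k$ |
| $p_k,\ \hat p_k$ | Optimal predicted and filtered label probabilities |
| $q_k,\ \hat q_k$ | Their adaptive counterparts |
| $J,\ S,\ B$ | Information matrices |
| $c,\ K$ | Positive constants that may change between occurrences |

## I. INTRODUCTION

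An adaptive HMM filter estimates the hidden states while it learns the model. Most on-line schemes carry a large array beside the filter. It holds filter derivatives in prediction error and maximum likelihood methods [2]–[4], and smoothed statistics in on-line expectation-maximization (EM) [5]. For $N$ unknown levels it has order $N^2$ entries.

Ford and Moore [1] proposed to do without this array. Their *a posteriori* ELS scheme puts filtered probabilities in place of the states in a diagonal least squares recursion. It performed well in simulations, but they had no convergence analysis for it. For a related scheme they identified a passivity condition, which they did not pursue because it concerns a nonlinear, path-dependent system.

For linear systems the answer is classical. Under suitable excitation, ELS converges when $1/C(z)-\frac12$ is strictly positive real, where $C$ is the noise polynomial, and it does so even in closed loop [6]–[8]. We know of no HMM counterpart. The analyses in [3], [4] concern gradient schemes and use exponential forgetting of the filter. The guarantees for off-line Baum–Welch in [9] depend on a mixing coefficient, and those for EM in [10] assume independent labels.

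The contributions of this paper are as follows.

1) We locate the threshold for source-independent local convergence, in any parameter dimension, over finite-state sources with feedback (Theorems 1 and 2). Only the boundary case $\gamma=1$ is left undecided.
2) We derive a sufficient condition that involves the source only through its label frequencies (Corollary 1). It covers any number of equally frequent levels at least five noise standard deviations apart.
3) For widely separated levels, we prove that a clipped scheme converges almost surely with logarithmic cumulative filtering error (Theorem 3).

The main idea is to regard the adaptive filter as the exact filter of another probability law. Relative entropy then limits how much prediction error the parameter error can produce, without any appeal to filter stability. Relative entropy was used for filters with a wrong prior in [11]. We also borrow storage functions from [12] and efficient scores from [13].

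Section II defines the model and the loop gain. Section III derives the dissipation inequality, and Section IV establishes the threshold. Section V treats widely separated levels. Section VI concludes.

## II. PROBLEM FORMULATION

### A. Signal Model

Let $X_k$, $k\ge1$, take values in a finite set. Each state has a label in $\{1,\dots,N\}$, $N\ge2$, and $a_k$ is the label of $X_k$. We observe

$$y_k=C_{a_k}\theta^*+w_k. \tag{2.1}$$

The matrices $C_i$ are known, and the levels $C_i\theta^*$ are distinct. After scaling, $w_k$ is standard Gaussian. It is independent of $X_1,\dots,X_k$ and of earlier observations.

The *level model* of [1] has $C_i=e_i'$, with $e_i$ the $i$th unit vector. The *gain model* has $C_1=1$ and $C_2=-1$. Several states may share a label, as in a trellis code.

Let $\mathcal Y_k$ be the filtration of the observations and $\mathcal F_k$ that of the states and observations. Given $\mathcal F_{k-1}$, the state $X_k$ is drawn from row $X_{k-1}$ of a stochastic matrix $A_k$, which may depend on $y_1,\dots,y_{k-1}$. A *source* consists of the labeled state set, the law of $X_1$, and the $A_k$, all known. It is *ordinary* if $A_k$ is a constant irreducible matrix.

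### B. The A Posteriori ELS Scheme

Let $b_i^\theta$ be the $\mathcal N(C_i\theta,I)$ density. Put $b_i=b_i^{\theta^*}$, and let $E_i$ denote expectation under $b_i$. For a probability vector $q$, define

$$f_{\theta,q}=\sum_iq_ib_i^\theta,\qquad \hat q_i=\frac{q_ib_i^\theta}{f_{\theta,q}},\qquad J(q)=\sum_iq_iC_i'C_i,$$

$$\psi_{\theta,q}(y)=\nabla_\theta\log f_{\theta,q}(y)=\sum_i\hat q_i\,C_i'(y-C_i\theta).$$

The adaptive filter is the usual forward recursion, using the densities $b_i^{\theta_{k-1}}$ at time $k$. It gives predicted label probabilities $q_k$ and filtered ones $\hat q_k$. The filter that uses $\theta^*$ gives $p_k$ and $\hat p_k$. With $\psi_k=\psi_{\theta_{k-1},q_k}(y_k)$, the scheme is

$$R_k=R_{k-1}+J(\hat q_k),\qquad \theta_k=\theta_{k-1}+R_k^{-1}\psi_k. \tag{2.2}$$

In the level model with diagonal $R_0$, this is the order-$N$ recursion of [1, Sec. III-C].

### C. The Loop Gain

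Write $f_p=f_{\theta^*,p}$ and $\psi_p=\psi_{\theta^*,p}$. In $L^2(f_p)$, let $\psi_p^\parallel$ be the componentwise projection of $\psi_p$ on the span of the functions $b_i/f_p$. Put $\psi_p^\perp=\psi_p-\psi_p^\parallel$ and

$$S(p)=\int\psi_p^\perp(\psi_p^\perp)'f_p,\qquad B(p)=\int\psi_p^\parallel(\psi_p^\parallel)'f_p.$$

Thus $J$ is the information in one observation with known label. The matrix $S$ is the information left when even the label probabilities are unknown, and $B$ is the part confounded with those probabilities.

We record three facts.

1) The score $\psi_p$ is the conditional mean of $C_a'w$ given $y$. Hence $S+B\preceq J$, with equality at the vertices of the simplex. Also, $\psi_p^\perp$ is the projection of $C_a'w$ on the functions of $y$ that have mean zero under every $b_i$.
2) For bounded parameters, any ratio of the Gaussian densities is at most $e^{K(1+|y|)}$. The $b_i$ are linearly independent. Hence $S$, $B$, and the integrals below are smooth up to the boundary of the simplex.
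3) The $b_i$ are also linearly independent over the polynomials. Hence $u'S(p)u=0$ forces $p_iC_iu=0$ for all $i$, and so $u'J(p)u=0$.

Let $\nu$ be a law on the simplex, and let bars denote $\nu$-averages. We assume $\bar J\succ0$, so that $\bar S\succ0$. When $\bar S\succ\alpha\bar J$, define, in spectral norm,

$$\gamma_\alpha(\nu)=\big\|\bar B^{1/2}(\bar S-\alpha\bar J)^{-1}(\bar J-\bar S)^{1/2}\big\|. \tag{2.3}$$

The *loop gain* is $\gamma=\gamma_0$.

Fix a metric for weak convergence. A source is *$\varepsilon$-close to $\nu$* if, almost surely, the empirical law of $p_1,\dots,p_n$ is within $\varepsilon$ of $\nu$ for all large $n$.

**Lemma 1:** For an ordinary source, this empirical law converges almost surely to a nonrandom $\nu$.

*Proof:* For the stationary chain, $P(a_0=\cdot\mid y_{-j},\dots,y_{-1})$ converges almost surely as $j\to\infty$. Breiman's ergodic theorem [14] allows a bounded, almost surely convergent sequence of functions to be replaced by its limit in ergodic averages. This proves the stationary case.

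Any other initial law is absolutely continuous with respect to the stationary one. The two predictive densities of $y_k$ therefore merge in total variation [15]. By linear independence of the $b_i$, the two predictors merge too. ∎

## III. A DISSIPATION INEQUALITY

### A. One-Step Estimates

Put $\delta=\theta^*-\theta$ and $z^2=|\delta|^2+|p-q|^2$, and define

$$h=\int\psi_{\theta,q}f_p,\qquad D(\theta,p,q)=\int f_p\log\frac{f_p}{f_{\theta,q}}.$$

A subscript $k$ on $z$, $h$, or $D$ denotes evaluation at $(\theta_{k-1},p_k,q_k)$.

**Lemma 2:** Uniformly in $p$, $q$, and bounded $\theta$,

$$D\ge c|p-q|^2-K|\delta|^2,\qquad |h|^2+\int\Big(|\hat q-\hat p|^2+\log^2\frac{f_p}{f_{\theta,q}}\Big)f_p\le Kz^2. \tag{3.1}$$

With $\zeta=\delta'\psi_p^\parallel+\sum_i(p_i-q_i)b_i/f_p$,

$$h=S\delta+\int\psi_p^\parallel\zeta f_p+O(z^2),\qquad 2D=\delta'S\delta+\int\zeta^2f_p+O(z^3). \tag{3.2}$$

For a fixed square matrix $Z$, let $\Gamma=Z'S+SZ-Z'BZ+S-J$. Then

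$$2(Z\delta)'h+2D-\delta'J(p)\delta\ge\delta'\Gamma(p)\delta-K|\delta|^3. \tag{3.3}$$

*Proof:* The first bound follows from Pinsker's inequality and linear independence of the $b_i$. The quantities squared in the second bound vanish at $z=0$, so the mean value theorem applies.

To first order, $(f_p-f_{\theta,q})/f_p$ is the orthogonal sum $\delta'\psi_p^\perp+\zeta$. Since $h=\int\psi_{\theta,q}(f_p-f_{\theta,q})$, Taylor's formula gives (3.2).

If $|p-q|$ exceeds a large enough multiple of $|\delta|$, then (3.3) follows from (3.1). Otherwise $z\le K|\delta|$. In that case use (3.2) and $2x\zeta+\zeta^2\ge-x^2$, with $x=(Z\delta)'\psi_p^\parallel$. ∎

### B. Change of Measure

Let $\theta_k$ be any $\mathcal Y_k$-adapted sequence. Define

$$\ell_k=\log\frac{b_{a_k}(y_k)}{b_{a_k}^{\theta_{k-1}}(y_k)},\qquad d_k=\log\frac{f_{p_k}(y_k)}{f_{\theta_{k-1},q_k}(y_k)}.$$

**Lemma 3:** For every source and every $n$,

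$$E\exp\sum_{k\le n}(d_k-\ell_k)=1. \tag{3.4}$$

Moreover,

$$2D_k-\delta_{k-1}'J(p_k)\delta_{k-1}=2(d_k-\ell_k)+m_k+\tilde m_k, \tag{3.5}$$

where $m_k$ and $\tilde m_k$ are martingale increments for $\mathcal Y_k$ and $\mathcal F_k$, respectively. Their conditional variances are at most $Kz_k^2$ while $\theta_{k-1}$ lies in a fixed bounded set.

*Proof:* Let $Q$ be the law with the same transitions and with $y_k=C_{a_k}\theta_{k-1}+w_k$. Both $A_k$ and $\theta_{k-1}$ are functions of past observations. The adaptive filter is therefore the exact filter under $Q$.

Consequently, $dP/dQ$ equals $\exp\sum\ell_k$ on $\mathcal F_n$ and $\exp\sum d_k$ on $\mathcal Y_n$. The left side of (3.4) is $E_Q\exp\sum d_k=1$.

Choose bounded functions $g_i$ with $E_jg_i=1_{\{i=j\}}$; suitable linear combinations of the $b_j$ will do. Then (3.5) holds with

$$m_k=2(D_k-d_k)+\sum_i|C_i\delta_{k-1}|^2\big(g_i(y_k)-p_k(i)\big),$$

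$$\tilde m_k=2\ell_k-\sum_i|C_i\delta_{k-1}|^2g_i(y_k).$$

Both have conditional mean zero. The variance bounds follow from (3.1) and the explicit form of $\ell_k$. ∎

*Remark:* Parameter error supplies relative entropy at rate $\frac12\delta'J\delta$, and prediction error consumes it at rate $D$. A filter with long memory can store the difference. Up to martingale and logarithmic terms, it cannot consume more than it has received.

## IV. THE CONVERGENCE THRESHOLD

In this section $R_0=n_0\bar J$ and $t_n=n_0+n$. No projection is used. The phrase *with high probability* means with probability tending to one as $n_0\to\infty$, the source being fixed.

### A. Convergence Below the Threshold

**Theorem 1:** Suppose $\gamma(\nu)<1$. Take $\alpha\in(0,\frac12)$ with $\bar S\succ\alpha\bar J$ and $\gamma_\alpha(\nu)<1$; every small $\alpha$ qualifies. There are $r,\varepsilon,K>0$, depending only on $(C_i)$, $\theta^*$, $\nu$, and $\alpha$, with the following property.

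For every source $\varepsilon$-close to $\nu$ and every $|\theta_0-\theta^*|\le r$, with high probability, for all $n$,

$$|\theta_n-\theta^*|^2+\frac1{t_n}\sum_{k\le n}|\hat q_k-\hat p_k|^2\le K\Big(\frac{n_0}{t_n}\Big)^{2\alpha}.$$

*Proof:*

*1) Lyapunov matrix.* Put $S_\alpha=\bar S-\alpha\bar J$. Choose $\sigma>0$ so that $G=(1+\sigma)\bar J-\bar S$ satisfies $\|\bar B^{1/2}S_\alpha^{-1}G^{1/2}\|\le1$. Set

$$Z=S_\alpha^{-1}G,\qquad \Pi=\bar JZ=(1+\sigma-\alpha)\bar JS_\alpha^{-1}\bar J-\bar J.$$

The matrix $\Pi$ is symmetric, and it is positive definite because $S_\alpha\preceq(1-\alpha)\bar J$. Also $Z'\bar BZ\preceq G$ and $\bar SZ=G+\alpha\Pi$. Hence $\bar\Gamma\succeq2\alpha\Pi+\sigma\bar J$, and

$$\bar\Gamma\succeq(2\alpha+\kappa)\Pi \tag{4.1}$$

for some $0<\kappa<\min(\frac12,1-2\alpha)$.

Let $\eta>0$ be small; the constants $K$ below do not depend on it. Define

$$U_n=\delta_n'\Pi\delta_n,\qquad \varrho_n=\eta^2(n_0/t_n)^\alpha,\qquad W_n=t_n\varrho_n^2.$$

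Comparison with an integral gives

$$\sum_{k\le n}\varrho_{k-1}^2\le1+\frac{W_n-W_0}{1-2\alpha}. \tag{4.2}$$

Choose $r$ so that $U_0\le\varrho_0^2/2$. The sequence $p_k$ does not depend on $n_0$. For small $\varepsilon$, therefore, with high probability,

$$\Big\|\sum_{k\le n}(J(p_k)-\bar J)\Big\|+\Big\|\sum_{k\le n}(\Gamma(p_k)-\bar\Gamma)\Big\|\le\eta^2t_n\quad\text{for all }n. \tag{4.3}$$

Let $\tau$ be the first $n$ at which $U_n>\varrho_n^2$ or $\|R_n/t_n-\bar J\|>\eta$. Each estimate below holds with high probability, simultaneously for all finite $n\le\tau$.

*2) Prediction errors.* The Dubins–Savage inequality [16] states that a square integrable martingale with $M_0=0$ satisfies

$$P\big(\exists n:\ M_n\ge a\langle M\rangle_n+b\big)\le(1+ab)^{-1}.$$

Since $W_0\to\infty$, a martingale whose increments have conditional variances at most $Kz_k^2$ is, with high probability, bounded in absolute value by $\eta(\sum_{k\le n}z_k^2+W_0)$.

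By (3.4), $\sum_{k\le n}(d_k-\ell_k)\le2\log t_n$ for all $n$, except with probability at most $1/n_0$. Insert these bounds in (3.5) and use (3.1) and (4.2). For small $\eta$ this gives

$$\sum_{k\le n}z_k^2\le KW_n,\qquad \sum_{k\le n}\big(2D_k-\delta_{k-1}'J(p_k)\delta_{k-1}\big)\le K\eta W_n. \tag{4.4}$$

The same martingale bound and (3.1) give

$$\sum_{k\le n}|\hat q_k-\hat p_k|^2\le KW_n. \tag{4.5}$$

The increments $J(\hat p_k)-J(p_k)$ are bounded and conditionally centered, so their sum has norm at most $\eta^2t_n$. With (4.3), (4.5), and Cauchy–Schwarz,

$$\|R_n/t_n-\bar J\|\le K\eta^2<\eta. \tag{4.6}$$

*3) Averaging.* Divide time into consecutive windows, the window starting at $j$ having length $\lceil\eta t_j\rceil$. On any initial part of that window, (4.4) gives

$$\sum|R_{k-1}^{-1}h_k|\le Kt_j^{-1}\sqrt{\eta t_jW_j}=K\sqrt\eta\,\varrho_j.$$

Now consider the partial sums of $R_k^{-1}\psi_k-R_{k-1}^{-1}h_k$ on the window, stopped at $\tau$. Their maximum has second moment at most $K/t_j$, by Doob's inequality and $\|R_k^{-1}-R_{k-1}^{-1}\|\le K/t_k^2$. It exceeds $\sqrt\eta\,\varrho_j$ with probability at most $K/(\eta W_j)$. The $W_j$ grow geometrically, so the sum of these probabilities tends to zero.

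Thus $\delta_k$ varies by at most $K\sqrt\eta\,\varrho_j$ on each window. Freeze it at the start of the window and apply (4.3). The window then contributes at most $K\eta^{3/2}W_j$ to the sum below. Summing over windows,

$$\Big|\sum_{k\le n}\delta_{k-1}'(\Gamma(p_k)-\bar\Gamma)\delta_{k-1}\Big|\le K\sqrt\eta\,W_n. \tag{4.7}$$

*4) Closing the loop.* From (2.2),

$$t_kU_k-t_{k-1}U_{k-1}=U_{k-1}-2t_k\delta_{k-1}'\Pi R_{k-1}^{-1}\psi_k+O\big((1+|w_k|^2)/t_k\big).$$

The remainders sum to at most $\eta W_n$, because $E\sum_k(1+|w_k|^2)/(t_kW_k)\to0$. Replacing $\psi_k$ by $h_k$ removes a martingale of the kind treated in step 2. Replacing $t_k\Pi R_{k-1}^{-1}$ by $\Pi\bar J^{-1}=Z'$ then costs at most $K\eta\sum z_k^2$.

Apply (3.3), (4.4), (4.7), (4.1), and finally (4.2):

$$\begin{aligned}
t_nU_n&\le n_0U_0+(1-2\alpha-\kappa)\sum_{k\le n}U_{k-1}+K\sqrt\eta\,W_n\\
&\le\tfrac12W_0+(1-\kappa)(W_n-W_0)+1+K\sqrt\eta\,W_n.
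\end{aligned}$$

For small $\eta$ and large $n_0$ this is less than $W_n$. Together with (4.6), it shows that $\tau$ cannot be finite. The theorem follows from $U_n\le\varrho_n^2$ and (4.5). ∎

### B. False Lock Above the Threshold

**Theorem 2:**

a) Suppose $\gamma(\nu)>1$. For all $r,\varepsilon>0$, there are a source $\varepsilon$-close to $\nu$ and a point $\theta^\circ$ within $r$ of $\theta^*$ such that the scheme started at $\theta^\circ$ remains forever, with high probability, in a closed ball that excludes $\theta^*$.

b) If $\bar S-\bar B$ has a negative eigenvalue, the source can be taken to be ordinary.

*Proof:*

*1) A false equilibrium.* Put $G=\bar J-\bar S$ in case a) and $G=\bar B$ in case b). There is a vector $v$ such that

$$u=\bar S^{-1}\bar Bv\quad\text{satisfies}\quad v'\bar Bv<u'Gu. \tag{4.8}$$

In case a) this follows from (2.3). In case b), take $\bar Bv=\lambda\bar Sv$ with $\lambda>1$.

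The inequality is strict. We may therefore replace $\nu$ by an arbitrarily close law that is uniform on a finite list $p^1,\dots,p^l$ of interior points. Bars now denote averages over this list. The rest of the proof uses only that $R_0/n_0$ is a fixed positive definite matrix.

For small $s>0$, define $q^j$ by

$$\sum_i(p_i^j-q_i^j)\,b_i/f_{p^j}=-s(u+v)'\psi_{p^j}^\parallel.$$

The right side has mean zero, so $q^j$ is an interior probability vector. At $\delta=su$, we have $\zeta=-sv'\psi^\parallel_{p^j}$ in (3.2).

Let $\mathcal D(\theta)=l^{-1}\sum_jD(\theta,p^j,q^j)$. Its gradient is minus the average of $h$, and so is $O(s^2)$ at $\theta^*-su$. Its Hessian there tends to $\bar S+\bar B\succ0$. It therefore has a nondegenerate local minimum $\theta^\circ=\theta^*-su+O(s^2)$, with

$$2\mathcal D(\theta^\circ)=s^2(u'\bar Su+v'\bar Bv)+O(s^3).$$

Define

$$\mathcal C=\begin{cases}\frac12(\theta^*-\theta^\circ)'\bar J(\theta^*-\theta^\circ)&\text{in case a)},\\[2pt] l^{-1}\sum_jD(\theta^\circ,p^j,p^j)&\text{in case b)}.\end{cases}$$

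In both cases $2\mathcal C=s^2u'(\bar S+G)u+O(s^3)$. By (4.8), we can fix $s$ so that $\mathcal D(\theta^\circ)<\mathcal C$ and $0<|\theta^\circ-\theta^*|<r$.

*2) The source.* Extend the two lists periodically. The source emits independent blocks whose length $L$ is a large multiple of $l$. A block starts in mode 1 with probability $1/L$, and otherwise in mode 0. At position $j$, the label is drawn from $p^j$ in mode 0 and from $q^j$ in mode 1.

In case b), the mode is constant within the block. The state (position, mode, label) is then an ordinary source.

In case a), the source also switches to mode 1 for the rest of the block as soon as

$$\sum_{i\le j}\log\frac{b_{a_i}(y_i)}{b_{a_i}^{\theta^\circ}(y_i)}<j\mathcal C-L^{2/3}. \tag{4.9}$$

Including the labels of the current block in the state makes this a finite-state source with feedback.

For labels drawn from the $p^j$, the sum in (4.9) has mean $j\mathcal C+O(1)$ and variance $O(L)$. By Kolmogorov's inequality, a block stays in mode 0 with probability tending to one as $L\to\infty$.

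In either case, then, the mean distance between the optimal predictor at position $j$ and $p^j$ tends to zero uniformly in $j$. By the law of large numbers over blocks, the source is $\varepsilon$-close to $\nu$ for large $L$.

*3) The filter prefers the wrong mode.* Freeze the filter parameter at $\theta^\circ$ for one block. After $j$ observations, the paths that began in mode 1 have total weight $L^{-1}\prod_{i\le j}f_{\theta^\circ,q^i}(y_i)$.

In case b), mode 0 has weight at most $\prod_{i\le j}f_{\theta^\circ,p^i}(y_i)$. In case a), the switching rule bounds the weight of the paths that remain in mode 0 by

$$e^{-j\mathcal C+L^{2/3}}\prod_{i\le j}f_{p^i}(y_i).$$

Changing $\theta^\circ$ to a nearby $\theta$ changes each log weight by at most $K|\theta-\theta^\circ|\sum_{i\le j}(1+|y_i|)$.

The observations of a block are within $o(1)$ in total variation of independent draws from the $f_{p^i}$. By the strong law for such draws, the log odds of mode 0 are at most

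$$-j\big(\mathcal C-\mathcal D(\theta^\circ)-K|\theta-\theta^\circ|\big)+o(j)+L^{2/3}+\log L.$$

Choose a small closed ball $\mathcal B$ about $\theta^\circ$, independent of $L$. It should exclude $\theta^*$, and on it the bracket should be positive and $\mathcal D$ strongly convex. With probability tending to one as $L\to\infty$, the odds are below $1/L$ for all $\theta\in\mathcal B$ and all $j\ge L^{3/4}$.

Let $\Psi(\theta)$ be the sum of the $\psi_k$ over a block with the parameter frozen at $\theta$. Since $|\psi_k|\le K(1+|w_k|)$, we obtain

$$L^{-1}E\Psi(\theta)\to-\nabla\mathcal D(\theta)\quad\text{uniformly on }\mathcal B. \tag{4.10}$$

*4) The estimate is trapped.* Stop the scheme if it leaves $\mathcal B$. Each $q_k$ is a mixture of some $p^j$ and $q^j$. Hence $J(\hat q_k)\succeq cI$ whenever $|w_k|\le1$. With high probability, therefore, $ct_kI\preceq R_k\preceq Kt_kI$ throughout, with $c$ and $K$ independent of $L$. Stop also if these bounds fail.

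The filter restarts at each block. The derivative of a filter probability with respect to the parameter used at time $j$ is at most $K(1+|w_j|)$. Thus, over the block following time $k$, the estimate moves by $O(\xi_k/t_k)$ and

$$\mathcal D(\theta_{k+L})-\mathcal D(\theta_k)=\nabla\mathcal D(\theta_k)'R_k^{-1}\Psi(\theta_k)+O(\xi_k/t_k^2). \tag{4.11}$$

Here $\xi_k$ is a polynomial, depending on $L$, in the noise magnitudes of that block.

Choose $\kappa>0$ so that $\mathcal D>\mathcal D(\theta^\circ)+3\kappa$ on the boundary of $\mathcal B$. The gradient is bounded away from zero where $\mathcal D\ge\mathcal D(\theta^\circ)+\kappa$. By (4.10), we can fix $L$ so that the first term on the right of (4.11) has negative conditional mean there.

Now let $n_0\to\infty$, so that $\sum_kt_k^{-2}\to0$. Three quantities then tend to zero in probability: the supremum of the accumulated martingale part of (4.11), the total remainder, and the largest displacement within a block.

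Sum (4.11) from the last block boundary at which $\mathcal D<\mathcal D(\theta^\circ)+\kappa$. With high probability, $\mathcal D$ never exceeds $\mathcal D(\theta^\circ)+2\kappa$, and the scheme is never stopped. ∎

*Remarks:*

1) If $\nu$ is carried by the vertices, then $\bar B=\bar J-\bar S$, and the hypotheses of a) and b) coincide. The threshold is then exact within the ordinary sources.
2) Theorem 2 uses several hidden states per label. It rules out a neighborhood common to all sources, but it does not say that each source with $\gamma>1$ fails.

### C. Conditions Free of the Transition Matrix

**Corollary 1:** Suppose $J(\pi)\succ0$ and

$$S(\pi)\succeq(1-\mu)J(\pi),\qquad \mu<\tfrac12. \tag{4.12}$$

Let $0<\alpha<\min(\frac12,1-2\mu)$ and $\bar J=J(\pi)$. The conclusion of Theorem 1 holds for every source whose label frequencies are almost surely eventually within $\varepsilon$ of $\pi$. The constants $r,\varepsilon,K$ depend only on $(C_i)$, $\theta^*$, $\pi$, and $\alpha$.

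*Proof:* Take $Z=I$ and $\Pi=J(\pi)$. Then $\Gamma=3S-B-J\succeq4S-2J$.

The function $\phi=\psi_\pi^\perp$ has mean zero under every $b_i$, so it is orthogonal to $\psi_p^\parallel$ in $L^2(f_p)$. Expanding the second moment of $\psi_p^\perp-\phi$ gives

$$S(p)\succeq S_0(p):=\int(\psi_p\phi'+\phi\psi_p'-\phi\phi')f_p.$$

Here $S_0$ is linear in $p$, and $S_0(\pi)=S(\pi)$. Thus (3.3) holds with $\Gamma$ replaced by $4S_0-2J$, whose value at $\pi$ satisfies (4.1).

The proof of Theorem 1 used closeness to $\nu$ only in (4.3), which now involves only the average of the $p_k$. Both $g_i(y_k)-p_k(i)$ and $g_i(y_k)-1_{\{a_k=i\}}$ are bounded martingale increments. This average therefore has the same limit points as the label frequencies. ∎

For the level model, let $\Delta$ be the smallest distance between levels. With $w$ standard Gaussian, put

$$m(\Delta)=\sum_{j\ge1}E\big[w^2;\ |w|\ge(j-\tfrac12)\Delta\big].$$

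**Corollary 2:** In the level model with $\Delta\ge5$ and positive $\pi$,

$$J(\pi)-S(\pi)\preceq4.98\,m(\Delta)\,\frac{\max_i\pi_i}{\min_i\pi_i}\,J(\pi).$$

For equally frequent labels, Corollary 1 therefore applies for every $N$. If also $\Delta\ge6$, it applies with every $\alpha<\frac12$.

*Proof:* Order the levels, and let $I_j$ be the set of points nearest to $\theta_j^*$. If $\theta_i^*+w\in I_j$ with $j\ne i$, then $w$ has a prescribed sign and $|w|\ge(|i-j|-\frac12)\Delta$.

The off-diagonal row and column sums of the matrix $E_i[w^2;I_j]$ are thus at most $m=m(\Delta)$. Those of $T_{ij}=E_i1_{I_j}$ are at most $t=\sum_{j\ge1}P(|w|\ge(j-\frac12)\Delta)$. In particular, $\|T-I\|\le2t$.

Given $u$, put $\phi_0(y)=u_j(y-\theta_j^*)$ on $I_j$. Under $b_i$, the error $\phi_0-u_iw$ vanishes on $I_i$ and has size at most $(|u_i|+|u_j|)|w|$ on $I_j$. Hence

$$\sum_iE_i(\phi_0-u_iw)^2\le4m|u|^2,\qquad \sum_i(E_i\phi_0)^2\le4tm|u|^2.$$

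Let $x=T^{-1}(E_i\phi_0)_i$ and $\phi=\phi_0-\sum_jx_j1_{I_j}$. Then $E_i\phi=0$ for all $i$. By the triangle inequality,

$$\sum_iE_i(\phi-u_iw)^2\le4m\Big(1+\frac{\sqrt{t(1+t)}}{1-2t}\Big)^2|u|^2.$$

For $\Delta\ge5$ we have $t<0.01243$, so this is at most $4.98\,m|u|^2$. By fact 1 of Section II-C, $u'(J-S)(\pi)u\le\sum_i\pi_iE_i(\phi-u_iw)^2$. Finally, $m(5)<0.1001$ and $m(6)<0.03$. ∎

*Remarks:*

1) *Two scalar levels at distance $\Delta$.* At a vertex, the likelihood ratio of the other level has variance $e^{\Delta^2}-1$ and covariance $\pm\Delta$ with $w$. Thus $B=\beta J$, where $\beta=\Delta^2/(e^{\Delta^2}-1)$. For $\nu$ carried by the vertices, $\gamma=\beta/(1-\beta)$. The threshold is $e^{\Delta^2}=1+2\Delta^2$, or $\Delta\approx1.121$.
2) *The constant one half is best possible.* In the gain model with $\pi=(1,0)$, the ratio $S(\pi)/J(\pi)=1-\beta$ takes every value in $(0,1)$. Below one half, Theorem 2 b) shows that the conclusion of Corollary 1 fails.
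3) *Coded binary signals.* In the gain model, projection on $y^2-1-\theta^{*2}$ gives $S(p)\ge2\theta^{*2}/(1+2\theta^{*2})$ for all $p$, while $J=1$. We may then take $S_0$ constant, and (4.3) holds trivially. The conclusion of Theorem 1 therefore holds for *every* source when $\theta^{*2}>\frac12$. By Remark 1, no common neighborhood exists when $0<\theta^{*2}<0.314$.

## V. WIDELY SEPARATED LEVELS

We now obtain an explicit neighborhood and dispense with large $n_0$. Consider the level model and fix $r\in(0,\frac12)$. Let $\Theta$ be a closed box with $\theta^*$ in its interior and with $\|\theta-\theta^*\|_\infty\le r\Delta$ throughout. This is the range of radii obtained for EM with independent labels in [10].

Start (2.2) from any $\theta_0\in\Theta$ and any positive diagonal $R_0$. Clip each coordinate to $\Theta$ after each update. Let $n_i$ count label $i$ up to time $n$. Let $\theta_n^{LS}(i)$ be the mean of the observations with that label, taken as zero if there are none.

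**Theorem 3:** There are $K_r,c_r>0$, depending only on $r$, with the following property. Suppose the source satisfies $\liminf n_i/n\ge\rho>0$ almost surely for every $i$, and $\Delta^2\ge K_r\log(1/\rho)$. Then, almost surely,

$$|\theta_n-\theta^*|=O\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad \sum_{k\le n}|\hat q_k-\hat p_k|^2=O(\log n),$$

$$\limsup_{n\to\infty}\frac1{\log n}\sum_{k\le n}|\theta_k-\theta_k^{LS}|^2\le e^{-c_r\Delta^2}.$$

Below, $\epsilon$ denotes a bound $e^{-c\Delta^2}$, where $c=c(r)>0$ may decrease finitely many times. Since $2\le N\le1/\rho$, a large $K_r$ lets $\epsilon$ absorb constants depending on $r$ and fixed powers of $N$, $1/\rho$, and $\Delta$.

### A. Filtered Sums and Sums with Known Labels

**Lemma 4:** Let the functions $u_{k,i}$ be determined by $\mathcal Y_{k-1}$, and put $\bar u_k=\sum_i\hat q_k(i)u_{k,i}(y_k)$.

a) Suppose positive functions $G_k$, also determined by $\mathcal Y_{k-1}$, satisfy $\int G_ke^{-u_{k,i}}b_i^{\theta_{k-1}}\le1$ for all $i$. Then

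$$E\exp\sum_{k\le n}\big(\log G_k(y_k)-\bar u_k-\ell_k\big)\le1.$$

b) Suppose $u_{k,i}$ is affine in $y-\theta_i^*$, with coefficients in $[-1,1]$. Let $s_k$ be the largest absolute value among these coefficients and the entries of $\delta_{k-1}$. For some $\lambda=\lambda(r)>0$,

$$E\exp\sum_{k\le n}\big(\lambda[u_{k,a_k}(y_k)-\bar u_k]-\epsilon s_k^2\big)\le1.$$

*Proof:* Jensen's inequality gives $e^{-\bar u_k}\le\sum_i\hat q_k(i)e^{-u_{k,i}(y_k)}$. Hence $E_Q[G_k(y_k)e^{-\bar u_k}\mid\mathcal Y_{k-1}]\le1$. The change of measure in Lemma 3 proves a).

For b), drop the time index. For $|t|\le1$, put

$$\tilde b_j=b_j^{\theta^*-t\delta}e^{-tu_j},\qquad \omega_j(t)=\tilde b_j\Big/\sum_l\tilde b_l,\qquad T_{ji}(t)=E_i\,\omega_j(t).$$

Fix $i$, and write $y=\theta_i^*+w$, $\Delta_j=|\theta_j^*-\theta_i^*|$, and $v_j=\log(\tilde b_j/\tilde b_i)$ for $j\ne i$. Dots denote derivatives in $t$. Expanding the squares gives, with $c_0=(1-2r)/4$,

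$$v_j\le-c_0\Delta_j^2+3\Delta_j|w|,\qquad |\dot v_j|\le Ks(\Delta_j+|w|),\qquad |\ddot v_j|\le s^2.$$

Let $\Xi=\sum_{j\ne i}\omega_j(\Delta_j+|w|)^2$. The first and second derivatives of each $\omega_l$, and of $\log\omega_i$, are bounded by $Ks\Xi$ and $Ks^2\Xi$. Using $\omega_j\le\min(1,e^{v_j})$ and splitting at $|w|=c_0\Delta_j/6$ gives $E_i\Xi^4\le\epsilon$.

It follows that $T-I$, $\dot T$, and $\ddot T$ have norms at most $\epsilon$, $\epsilon s$, and $\epsilon s^2$. Put $x=T^{-1}\mathbf 1$. The same bounds hold for $x-\mathbf 1$, $\dot x$, and $\ddot x$. Also $x(0)=\mathbf 1$, since $\sum_iT_{ji}(0)=\int b_j=1$. Define

$$G=\frac{\sum_jx_jb_j}{\sum_j\tilde b_j},\qquad \chi_i=\log\frac{G\tilde b_i}{b_i}=\log\frac{\omega_i(t)}{\omega_i(0)}+\log\sum_j\omega_j(0)x_j.$$

By construction $E_ie^{\chi_i}=\int G\tilde b_i=1$. At $t=1$, part a) therefore gives

$$E\exp\sum_{k\le n}\big(u_{k,a_k}(y_k)-\bar u_k+\chi_{k,a_k}(y_k)\big)\le1. \tag{5.1}$$

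Take $\lambda=c_0/18$ and $F(t)=E_ie^{-2\lambda\chi_i}$. Jensen's inequality gives $F\ge1=F(0)$, so $\dot F(0)=0$. The bounds above give

$$|\dot\chi_i|\le s(K\Xi+\epsilon),\qquad |\ddot\chi_i|\le s^2(K\Xi+\epsilon),\qquad e^{-\chi_i}\le2\Big(1+\sum_{j\ne i}e^{v_j}\Big).$$

Since $E_ie^{4\lambda v_j}\le2$, we have $E_ie^{-4\lambda\chi_i}\le4N$. Cauchy–Schwarz now yields $|\ddot F|\le\epsilon s^2$, so $F(1)\le e^{\epsilon s^2}$. Conditioning successively on the past and the current state gives

$$E\exp\sum_{k\le n}\big(-2\lambda\chi_{k,a_k}(y_k)-\epsilon s_k^2\big)\le1. \tag{5.2}$$

Apply Hölder's inequality to the variables in (5.1) and (5.2), raised to the powers $\lambda$ and $\frac12$. This proves b). ∎

### B. Proof of Theorem 3

By Borel–Cantelli, each choice in Lemma 4 b) satisfies, almost surely for large $n$,

$$\sum_{k\le n}[u_{k,a_k}(y_k)-\bar u_k]\le\epsilon\sum_{k\le n}s_k^2+\Lambda_n. \tag{5.3}$$

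Here $\Lambda_n=K\log n$ in general, and we may take $\Lambda_n=K\log\log n$ when $n$ is a power of two. We also use the martingale strong law $M_n=o(\langle M\rangle_n)+O(1)$.

*1) Consistency.* Let $u$ be plus or minus the indicator of label $i$. Then (5.3) gives $|R_n(i,i)-n_i|\le\epsilon n$ eventually. Hence $R_n\succeq\frac12\rho nI$ eventually.

Put $V_k=\delta_k'R_k\delta_k$ and $\ell_{k,i}=\log(b_i/b_i^{\theta_{k-1}})$. Clipping cannot increase $V_k$, so (2.2) gives

$$V_k-V_{k-1}\le-2\sum_i\hat q_k(i)\ell_{k,i}(y_k)+\psi_k'R_k^{-1}\psi_k.$$

The last terms sum to $O(\log n)$. Also $\sum\ell_k$ is almost surely bounded below, because $\exp(-\sum\ell_k)$ is a positive martingale. Taking $u_{k,i}=\Delta^{-2}\ell_{k,i}$ in (5.3) gives

$$V_n\le\epsilon\sum_{k\le n}|\delta_{k-1}|^2+O(\log n).$$

Thus $\limsup|\delta_n|^2\le(2\epsilon/\rho)\limsup|\delta_n|^2$. It follows that $\delta_n\to0$, that clipping eventually stops, and that $\sum_{k\le n}\ell_k=o(n)$.

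*2) An observable comparison process.* Let $\phi=\psi_\pi^\perp$ for uniform $\pi$, and let $\xi_k=e_{a_k}w_k$. Then $E_i\phi=0$, and Corollary 2 gives $E_i|\phi-e_iw|^2\le\epsilon$. Put

$$\eta_k(i)=\hat q_k(i)(y_k-\theta_i^*)-\phi_i(y_k).$$

Let $M_n$, $\Phi_n$, and $H_n$ be the partial sums of $\xi_k$, $\phi(y_k)$, and $\eta_k$. The process $H_n$ is $\mathcal Y_n$-adapted. Since clipping stops,

$$R_n(\theta_n-\theta^*)=\Phi_n+H_n+O(1). \tag{5.4}$$

In particular, $H_n/n\to0$.

Let $v_i(y)=(y-\theta_i^*)^21_{\{|y-\theta_i^*|\ge\Delta/2\}}$. Lemma 4 a) applies with $u_i=-(1-2r)^2v_i/4$ and $G=e^{-\epsilon}$. It gives $\sum_{k\le n}\bar v_k\le\epsilon n$ eventually. Separating the cases $|w_k|<\Delta/2$ and $|w_k|\ge\Delta/2$ shows that

$$|\eta_k+\phi(y_k)-\xi_k|^2\le2\bar v_k+2w_k^21_{\{|w_k|\ge\Delta/2\}}.$$

Hence $\sum_{k\le n}|\eta_k|^2\le\epsilon n$ eventually, and $\sum_{k\le n}|\eta_k|^2/k\le\epsilon\log n+O(1)$.

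*3) Rates.* Summation by parts gives

$$[H]_n:=\frac{|H_n|^2}{n+1}+\sum_{k\le n}\frac{|H_k|^2}{k(k+1)}=\sum_{k\le n}\frac{2H_{k-1}'\eta_k+|\eta_k|^2}{k}. \tag{5.5}$$

Apply the same identity to the martingales $M$, $\Phi$, and $\Phi-M$. The strong law then gives, eventually,

$$[M]_n\le2\log n,\qquad [\Phi]_n\le2\log n,\qquad [\Phi-M]_n\le\epsilon\log n.$$

In (5.3), take intercept zero and slope vector $-H_{k-1}/k$. Replace it by zero at the finitely many times when an entry exceeds one in size. Removing the martingale $\sum H_{k-1}'(\xi_k-\phi(y_k))/k$ by the strong law gives

$$\sum_{k\le n}\frac{H_{k-1}'\eta_k}{k}\le\epsilon\Big([H]_n+\sum_{k\le n}|\delta_{k-1}|^2\Big)+\Lambda_n+O(1).$$

By (5.4), $\sum_{k\le n}|\delta_k|^2\le K\rho^{-2}([H]_n+[\Phi]_n)+O(1)$. Substituting in (5.5),

$$[H]_n\le\epsilon\log n+K\Lambda_n+O(1).$$

This proves the rate for $\theta_n$, and it gives $\sum_{k\le n}|\delta_k|^2=O(\log n)$. Using powers of two and monotonicity of the sum, it also gives $\sum_{k\le n}|H_k|^2/k^2\le\epsilon\log n$ eventually.

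Now $\theta_n^{LS}(i)-\theta_i^*=M_n(i)/n_i$. By (5.4) and step 1, eventually,

$$n|\theta_n-\theta_n^{LS}|\le2\rho^{-1}\big(|H_n|+|\Phi_n-M_n|\big)+\epsilon|M_n|+O(1).$$

Dividing by $n$, squaring, and summing proves the comparison with least squares.

Finally, Lemma 3, Borel–Cantelli, (3.1), and the strong law give $\sum_{k\le n}z_k^2=O(\log n)$. A further use of (3.1) and the strong law gives the bound on the filtered probabilities. ∎

## VI. CONCLUSIONS

For Gaussian observations with distinct levels, one loop gain decides whether *a posteriori* ELS has a source-independent neighborhood of convergence, apart from the case $\gamma=1$. The proof needs neither mixing nor filter stability, and it allows feedback. A half-information condition plays the role of the positive real condition. For widely separated, regularly visited levels, the clipped order-$N$ scheme nearly reproduces least squares with observed labels.

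The exactness of the threshold in general relies on feedback. For ordinary chains, we have proved that $\gamma<1$ is sufficient and $\bar S\succeq\bar B$ is necessary for a common neighborhood. These conditions meet when $\nu$ is carried by the vertices. The gap between them for other $\nu$ remains open, and we have not treated convergence from arbitrary initial values.
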